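# Growth of the data-driven maximum sampling interval with the data length for systems with integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the maximum sampling interval (MSI) that can be guaranteed from $N$ noisy measurements grows with $N$ at a fixed noise level. We consider static state feedback for controllable continuous-time systems of order $n$ with integrators and otherwise stable poles. The data come from a non-pathologically sampled experiment with random inputs and small disturbances that are uniform in a ball, and all rates hold in probability. With the energy-type noise bound used by Berberich, Wildhagen, Hertneck and Allgöwer, the best MSI has order $N^{1/2}$, and no other stability criterion improves this. If the noise multiplier in their matrix inequalities is optimized, the order is exactly $N^{1/2+1/(n+1)}$ for one integrator chain and remains $N^{1/2}$ for two or more. For a simple pole at the origin, the best criterion with the best multiplier gives $N^{1/2+2/(n+1)}$, up to a logarithm. The limit imposed by the data and the pointwise noise bound is $N^{1+1/(2\nu)}$, where $\nu$ is the length of the longest chain. The original inequalities attain it after a convex preprocessing step. For the example of those authors, the four exponents are $1/2$, $5/6$, $7/6$ and $3/2$.

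## 1. Introduction

Let the plant $\dot x=Ax+Bu$ be controlled by $u(t)=Kx(t_j)$ on $[t_j,t_{j+1})$. The maximum sampling interval (MSI) is the largest bound on the gaps $t_{j+1}-t_j$ under which every sampling sequence gives a stable loop, see Hetel et al. (2017). Berberich et al. (2021) showed how to guarantee an MSI from noisy data alone. Following van Waarde et al. (2022), they describe the plants that explain the data by a quadratic matrix inequality. They then impose the linear matrix inequalities (LMIs) of Fridman (2010) on all of these plants.

In their example, they observe that a longer experiment usually yields a larger MSI, although their set of plants need not shrink. Two refinements of their method have been studied. One uses other stability criteria, such as looped functionals (Wang et al. (2021)) or, in discrete time, input/output and switched-system arguments (Wildhagen et al. (2021)). The other optimizes over a class of noise multipliers, for instance with one weight per sample (Bisoffi et al. (2021); Berberich et al. (2023)). We are not aware of a result that quantifies how the MSI grows with the data length, with or without these refinements.

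In this paper, we find the growth rates for plants with $q\geq1$ integrator chains of maximal length $\nu$ and otherwise stable poles. Table 1 lists them. They hold in probability, for the random experiment of Assumption 2 and a sufficiently small fixed noise level. The main difficulty lies in the two middle rows, whose upper bounds hold for every valid multiplier, even one chosen after the data are seen.

| Noise description | Fridman's LMIs | Best possible criterion |
|---|---|---|
| energy bound | $N^{1/2}$ | $N^{1/2}$ |
| best multiplier, $q=1$ | $N^{\frac12+\frac1{n+1}}$ | at most $N^{\frac12+\frac2{n+1}}\log N$, and at least $N^{\frac12+\frac2{n+1}}$ if $\nu=1$ |
| best multiplier, $q\geq2$ | $N^{1/2}$ | between $N^{1/2}$ and $N^{1/2}\log N$ |
| exact pointwise bound | $N^{1+\frac1{2\nu}}$ | $N^{1+\frac1{2\nu}}$ |

*Table 1. Order of the largest guaranteed MSI, optimized over $K$ (Theorems 8 and 10).*

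The closest quantitative results concern set membership estimation. For bounded regressors, the exact set of consistent plants can shrink at the rate $1/N$, see Bai et al. (1998), Li et al. (2024) and Zeng et al. (2025). We adapt the covering argument of that literature and combine it with the scaling used for unit-root regressions (Chan and Wei (1988)). Our controllers are low-gain designs in the sense of Lin (1999).

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|x|_R^2=x^\top Rx$. A statement holds *with high probability* (w.h.p.) if, for each $\varepsilon>0$ and all large $N$, it holds on an event of probability at least $1-\varepsilon$. The letter $\kappa$ denotes positive constants that depend only on the true plant and the sampling instants of the experiment. The positive constants $c,C$ may also depend on $\varepsilon$, the noise level and the initial state, but not on $N$. These constants may change from line to line. We write $a_N\lesssim b_N$ if $a_N\le Cb_N$ w.h.p., and $a_N\asymp b_N$ if also $b_N\lesssim a_N$.

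## 2. Preliminaries

The unknown system $\dot x=A_{\rm tr}x+B_{\rm tr}u+d$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, is measured at times $0=\tau_1<\dots<\tau_N$. This gives data
$$\dot x_k=A_{\rm tr}x_k+B_{\rm tr}u_k+d_k,\qquad |d_k|\le\bar d,$$
which we collect columnwise in $\dot X,X,U,\hat D$. The designer knows $\dot X,X,U$ and $\bar d>0$, and nothing else about the disturbance. The set of consistent plants is therefore
$$\Sigma_{\rm pt}=\{(A,B)\mid |\dot x_k-Ax_k-Bu_k|\le\bar d,\ k=1,\dots,N\}.$$
We call $\Pi=(Q_d,S_d,R_d)$ with $Q_d\prec0$ a *valid multiplier* if
$$f_\Pi(D):=R_d+DS_d+S_d^\top D^\top+DQ_dD^\top\succeq0$$
for every $D\in\mathbb R^{n\times N}$ whose columns have norm at most $\bar d$. It defines the convex set
$$\Sigma_\Pi=\{(A,B)\mid f_\Pi(\dot X-AX-BU)\succeq0\}\supseteq\Sigma_{\rm pt}.$$
The *energy bound* $\Pi=(-I,0,\bar d^2NI)$ is the choice made in the example of Berberich et al. (2021). We denote its set by $\Sigma_{\rm en}$.

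For a set $\Sigma$ of plants, let $h_{\rm MSI}(\Sigma)$ be the supremum of all $h$ for which one gain $K$ gives exponential stability for every plant in $\Sigma$ and every sampling sequence with gaps in $(0,h]$ and $t_j\to\infty$.

Put $A_K=A+BK$. By Fridman (2010, Proposition 1), a given plant is stable in this sense if there are $P_1\succ0$, $R\succ0$, $P_2$, $P_3$ such that
$$2x^\top P_1y+h|y|_R^2+2(P_2x+P_3y)^\top(A_Kx-y)<0,\tag{1}$$
$$2x^\top P_1y-h|v|_R^2+2(P_2x+P_3y)^\top(A_Kx-hBKv-y)<0\tag{2}$$
for all nonzero $(x,y)$ and $(x,y,v)$, respectively. Let $h_{\rm LMI}(\Sigma)$ be the supremum of all $h$ for which (1)–(2) hold on $\Sigma$ with common $K,P_1,P_2,P_3,R$. Thus $h_{\rm LMI}\le h_{\rm MSI}$.

Under the inertia assumption of Berberich et al. (2021), their S-procedure is lossless, so $h_{\rm LMI}(\Sigma_\Pi)$ is the best value of their analysis conditions over all $K$. The multipliers constructed below satisfy that assumption w.h.p., by their Appendix B.

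**Assumption 1.** Zero is an eigenvalue of $A_{\rm tr}$, with $q$ Jordan blocks of maximal size $\nu$. All other eigenvalues have negative real part.

**Assumption 2.** The initial state and the instants $\tau_k$ are deterministic, with $0<\underline\tau\le\tau_{k+1}-\tau_k\le\bar\tau$. On $[\tau_k,\tau_{k+1})$ we have $u=u_k$ and $d=d_k$. These vectors are independent, $u_k$ is uniform on $[-1,1]^m$, and $d_k$ is uniform on the ball of radius $\bar d$. For some $L$, the reachability Gramians of the discretized pair $(A_{\rm tr},B_{\rm tr})$ over $L$ consecutive intervals are uniformly positive definite.

The last condition requires controllability and excludes pathological sampling. For a controllable plant with real poles, it always holds with $L=n$. Indeed, if $\eta$ is in the kernel of such a Gramian, each entry of $\eta^\top e^{A_{\rm tr}t}B_{\rm tr}$ has $n$ zeros and so vanishes identically, which forces $\eta=0$. Uniformity follows by compactness.

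Choose coordinates $(\zeta,s)=Tx$ in which the undisturbed plant is
$$\dot\zeta=J\zeta+B_\zeta u,\qquad \dot s=A_ss+B_su.$$
Here $A_s$ is Hurwitz, and $J$ consists of $q$ chains of the form $\dot\zeta_1=0$, $\dot\zeta_\ell=\zeta_{\ell-1}$. We call $\ell$ the *level* of a coordinate. Let $\Lambda_t$ multiply the coordinates of level $\ell$ by $t^\ell$, and let $E$ project onto level one. The level-one coordinates are $Wx$, where the rows of $W$ span the left kernel of $A_{\rm tr}$. If $q=1$, we scale $T$ so that $W=w^\top$ with $|w|=1$.

We define the scaled regressor $\hat z$ and the error matrix $\Delta=[\Delta_\zeta\ \ \Delta_f]$ of a plant $(A,B)$ by
$$\hat z=(\sqrt N\Lambda_N^{-1}\zeta,\ s,\ u),\qquad (A-A_{\rm tr})x+(B-B_{\rm tr})u=\Delta\hat z .$$
The index $f$ refers to the columns that multiply $(s,u)$. The residuals of this plant are $d_k-\Delta\hat z_k$. For a row vector $\delta=[\delta_\zeta\ \ \delta_f]$, put $\|\delta\|_N^2=\frac1N\sum_k(\delta\hat z_k)^2$. The following lemma is proved in Appendix A.

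**Lemma 3.** Under Assumptions 1 and 2, w.h.p.,
$$\max_k|\hat z_k|\le C,\qquad |\delta|\le C\|\delta\|_N,\qquad|\delta_f|\le\kappa\|\delta\|_N\quad\text{for all }\delta .$$

In the remainder, we 1) derive deterministic upper bounds on the MSI (Section 3), 2) give a deterministic design result (Section 4), and 3) show that they match for the data of Assumption 2 (Section 5).

## 3. Upper bounds on the MSI

In this section, we first show that every valid multiplier lets the pole at the origin move. A multiplier can restrict the motion to the right only by allowing more motion to the left, and the LMIs (1)–(2) pay for both. For a unit vector $w$, define
$$Y(w)=\max_k|w^\top x_k|,\qquad g(w)=1-\max_k|w^\top d_k|/\bar d .$$

**Theorem 4.** Let the data be arbitrary and let $\Pi$ be valid. Let $w$ be a unit vector with $w^\top A_{\rm tr}=0$, $Y=Y(w)>0$ and $g=g(w)>0$. The values $w^\top b$ for which $(A_{\rm tr}+bw^\top,B_{\rm tr})\in\Sigma_\Pi$ form an interval $[-a_-,a_+]$, and
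$$a_\pm\geq \frac{g\bar d}{Y},\qquad a_+a_-\geq\frac{g\bar d^2}{Y^2},\qquad h_{\rm LMI}(\Sigma_\Pi)\le\frac4{\sqrt{a_+(a_++a_-)}}.\tag{3}$$
If $w_1,w_2$ are two orthogonal such vectors, then for at least one of them
$$a_+\geq\frac{(4/\pi-1)\,\bar d}{\sqrt{Y(w_1)^2+Y(w_2)^2}}.\tag{4}$$

**Proof.** For a row $\sigma\in\mathbb R^{1\times N}$, let
$$F(w,\sigma)=w^\top R_dw+2\sigma S_dw+\sigma Q_d\sigma^\top .$$
Then $w^\top f_\Pi(D)w=F(w,w^\top D)$. Taking $D=w\sigma$ shows that
$$F(w,\sigma)\geq0\quad\text{whenever }|w|=1,\ \|\sigma\|_\infty\le\bar d.\tag{5}$$

*The interval.* Put $X_w=w^\top X$ and $\phi_w(a)=F(w,w^\top\hat D-aX_w)$. This quadratic has leading coefficient $-\gamma$, where $\gamma=-X_wQ_dX_w^\top>0$. Completing the square gives
$$f_\Pi(\hat D-bX_w)=H-\gamma(b-b_0)(b-b_0)^\top$$
for some $b_0$ and $H$. Since $f_\Pi(\hat D)\succeq0$, we have $H\succeq0$. The admissible vectors $b$ are thus $b_0+\gamma^{-1/2}H^{1/2}e$ with $|e|\le1$. Their image under $w^\top$ is
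$$\{a\mid\gamma(a-w^\top b_0)^2\le w^\top Hw\}=\{a\mid\phi_w(a)\geq0\}.$$
By (5), this interval contains every $a$ with $|a|\le g\bar d/Y$.

Averaging (5) over $\sigma=\pm\bar dX_w/Y$ gives $F(w,0)\geq\gamma\bar d^2/Y^2$. Moreover, $w^\top\hat D=(1-g)\sigma$ for some $\sigma$ with $\|\sigma\|_\infty\le\bar d$. Concavity in $\sigma$ and (5) give $\phi_w(0)\geq gF(w,0)$. Hence $a_+a_-=\phi_w(0)/\gamma\geq g\bar d^2/Y^2$.

*The bound on $h_{\rm LMI}$.* Let (1)–(2) hold on $\Sigma_\Pi$, with the matrices scaled so that $w^\top P_1^{-1}w=1$. Put
$$\beta=(B_{\rm tr}K)^\top w,\qquad \rho=-w^\top P_1^{-1}\beta,\qquad y_a=P_1^{-1}(aw+\beta).$$
For a plant as above with $w^\top b=a$, we have $y_a=P_1^{-1}A_K^\top w$. By (1), $A_K$ is invertible. Choosing $y=y_a$ and $x=A_K^{-1}y_a$ in (1) gives
$$h|y_a|_R^2<-2w^\top y_a=2(\rho-a).$$
In particular, $\rho>a_+$. For the true plant, choosing $x=P_1^{-1}w$, $v=-R^{-1}\beta$ and $y=A_Kx-hB_{\rm tr}Kv$ in (2) gives $h|\beta|^2_{R^{-1}}<2\rho$. By the Cauchy–Schwarz inequality,
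$$\rho(a_++a_-)=\beta^\top(y_{-a_-}-y_{a_+})\le\frac4h\sqrt{\rho(\rho+a_-)} .$$
Dividing by $\rho$ and using $\rho>a_+$ completes the proof of (3).

*Two directions.* Let $a$ be the right-hand side of (4), and put $w_\varphi=w_1\cos\varphi+w_2\sin\varphi$. The entries of $\sigma^1(\varphi)=w_\varphi^\top(\hat D-aX)$ have the form $r_k\cos(\varphi-\varphi_k)$ with $0\le r_k\le4\bar d/\pi$. They are the first harmonics of the square waves
$$\sigma_k(\varphi)=\tfrac\pi4r_k\operatorname{sign}\cos(\varphi-\varphi_k),$$
which are bounded by $\bar d$. Now average $F(w_\varphi,\sigma(\varphi))\geq0$ over a period. The higher harmonics are orthogonal to $w_\varphi$ and $\sigma^1$, and they contribute a nonpositive term because $Q_d\prec0$. Hence the average of $F(w_\varphi,\sigma^1(\varphi))$ is nonnegative. This average equals $\frac12(\phi_{w_1}(a)+\phi_{w_2}(a))$, which proves (4). ∎

The first step is a rank-one form of the projection property of quadratic matrix inequalities, compare van Waarde et al. (2023). The factor $4/\pi$ comes from the describing function of a relay, and it also appears in the matrix cube theorem of Ben-Tal et al. (2003). Inequality (2) was used only for the true plant. The bound therefore persists if (1) and (2) are given different multipliers.

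**Remark 5.** Assumption 1 covers every non-Hurwitz plant for which $h_{\rm LMI}$ can grow without bound. Suppose that $w^*A_{\rm tr}=\lambda w^*$ with $w\neq0$, $\lambda\neq0$ and $\operatorname{Re}\lambda\geq0$. Put $y=P_1^{-1}(\bar\lambda w+\beta)$ and $\rho=-\operatorname{Re}w^*y$. The same substitutions, with complex vectors, give $h|\beta^*y|<2\rho$. Since $\beta^*y=y^*P_1y-\lambda w^*y$, we have $\operatorname{Re}(\bar\lambda\beta^*y)\geq|\lambda|^2\rho$. Thus $h<2/|\lambda|$ even for a known plant. This parallels the delay margin bounds of Middleton and Miller (2007).

The next bounds hold for every gain and involve no stability criterion. Let $\zeta_1,\dots,\zeta_\nu$ be a longest chain. Let $A'_\theta$ and $A''_\theta$ arise from $A_{\rm tr}$ by adding $\theta\zeta_1$ and $-\theta^\nu\zeta_\nu$, respectively, to the equation for $\dot\zeta_1$.

**Proposition 6.** Let Assumption 1 hold and let $0<a\le1$.

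(a) Suppose $\Sigma$ is convex and contains $(A_{\rm tr}+bw^\top,B_{\rm tr})$, where $w^\top A_{\rm tr}=0$ and $w^\top b=a$. Suppose it also contains every $(A_{\rm tr}+G,B_{\rm tr})$ with $\|G\|\le r$, for some $0<r\le\frac12$. Then $h_{\rm MSI}(\Sigma)\le\kappa\log(1/r)/a$.

(b) If $(A'_\theta,B_{\rm tr})\in\Sigma$ for all $\theta\in[0,a]$, then $h_{\rm MSI}(\Sigma)\le\kappa/a$.

(c) If $\nu\geq2$ and $(A''_a,B_{\rm tr})\in\Sigma$, then $h_{\rm MSI}(\Sigma)\le\kappa/a$.

**Proof.** Let $K$ achieve some $h\geq1$ on $\Sigma$. Periodic sampling shows that
$$\Phi=I+\Psi A_K=e^{Ah}+\Psi BK,\qquad\Psi=\int_0^he^{At}\,dt,$$
is Schur stable for every plant in $\Sigma$.

(a) On $\Sigma$ we have $0<|\det\Psi\,\det A_K|\le2^n$. Put $A_\theta=A_{\rm tr}+(\theta/a)bw^\top$ and $\chi(\theta)=\det(A_\theta+B_{\rm tr}K)$, which is affine in $\theta$. Invertibility of $A_K$ for all $G$ gives $|\chi(0)|\geq r^n$.

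The subspace $\ker w^\top$ is invariant under $A_\theta$, and $A_\theta=A_{\rm tr}$ on it. So $A_\theta$ has the spectrum of $A_{\rm tr}$ with one zero replaced by $\theta$. Hence $|\det\Psi|\geq(e^{\theta h}-1)/\kappa$ for $0<\theta\le a$. It follows that
$$r^n\le|\chi(0)|=|2\chi(a/2)-\chi(a)|\le\frac{\kappa}{e^{ah/2}-1},$$
which gives the claim.

(b) Let $\varphi_\ell(z)=\sum_{j\geq0}z^j/(j+\ell)!$. In the coordinates $(\zeta,s)$, only the $\zeta_1$-column of $\Psi$ depends on $\theta$. Its nonzero entries are $h^\ell\varphi_\ell(\theta h)$. Therefore
$$\operatorname{tr}\Phi=e^z+\alpha_0+\sum_{\ell=1}^\nu\alpha_\ell\varphi_\ell(z),\qquad z=\theta h,$$
with coefficients independent of $\theta$. This function is bounded in modulus by $n$ on $[0,ah]$.

Suppose $ah\geq1$. The entire functions $1,\varphi_1,\dots,\varphi_\nu$ have distinct growth rates, so they are linearly independent on $[0,1]$. Hence $|\alpha_\ell|\le\kappa$. Using $\varphi_\ell(z)\le e^z/z$ at $z=ah$ gives $e^z\le\kappa(1+e^z/z)$, which bounds $ah$.

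(c) The matrix $A''_a$ has the eigenvalue $\lambda=ae^{i\pi/\nu}$, with $\operatorname{Re}\lambda\geq0$. Under a constant input, the corresponding modal coordinate satisfies
$$\xi(t_j+t)=\xi_j^\circ+e^{\lambda t}(\xi(t_j)-\xi_j^\circ)$$
for some $\xi_j^\circ\in\mathbb C$. Choose the next gap $t$ with $t\operatorname{Im}\lambda\in[2\pi,4\pi]$ so that the two summands point in the same direction. Then $|\xi(t_{j+1})|\geq|\xi(t_j)|$ for all $j$. Stability therefore requires $h\le4\pi/(a\sin(\pi/\nu))$. ∎

## 4. Controller design for large sampling intervals

In this section, we give a condition under which (1)–(2) are feasible for a large $h$. It allows the model error to be $r$ times larger outside the level-one equations. This is needed because the multipliers of Section 5 are accurate in only one direction.

**Proposition 7.** Let Assumption 1 hold and let the true plant be controllable. There is $c_0>0$, depending only on the plant, with the following property. Let $t\geq1/c_0$ and $1\le r\le t$, and put
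$$\|(x,u)\|_{t,r}=|\Lambda_t^{-1}\zeta|+|s|/r+|u| .$$
Suppose that, for every plant in $\Sigma$ and all $(x,u)$, the error $p=(A-A_{\rm tr})x+(B-B_{\rm tr})u$ satisfies
$$|Wp|\le c_0\|(x,u)\|_{t,r},\qquad|p|\le c_0r\|(x,u)\|_{t,r}.\tag{6}$$
Then $h_{\rm LMI}(\Sigma)\geq c_0t$.

**Proof.** By the Hautus test, the level-one rows of $B_\zeta$ are linearly independent, so $(J,EB_\zeta)$ is controllable. Choose $K_0$ with $J+EB_\zeta K_0$ Hurwitz. Put $\eta=\Lambda_t^{-1}\zeta$, $\tilde s=s/r$ and $Kx=K_0\eta$. With the input $u=Kx+e$, a plant in $\Sigma$ reads
$$t\dot\eta=(J+EB_\zeta K_0)\eta+EB_\zeta e+p_1,\qquad\dot{\tilde s}=A_s\tilde s+r^{-1}B_su+p_2 .$$
Since $\|t\Lambda_t^{-1}-E\|\le1/t$, condition (6) gives $|p_1|+|p_2|\le\kappa c_0(|\eta|+|\tilde s|+|e|)$.

Define $V=x^\top P_1x=t\,\eta^\top P_\eta\eta+\tilde s^\top P_s\tilde s$. For $p_1=p_2=0$, the system is a cascade of two stable systems whose coupling is bounded uniformly in $r$. Choose first $P_s$ and then $P_\eta$ as large multiples of their Lyapunov matrices. Then
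$$\dot V+t^2|\dot\eta|^2+|\dot{\tilde s}|^2\le-2|\eta|^2-2|\tilde s|^2+\kappa|e|^2,$$
with $P_s,P_\eta,\kappa$ independent of $t$ and $r$. For small $c_0$, the same holds in the presence of $p_1,p_2$, with $2$ replaced by $1$ and a larger $\kappa$.

Let $h=c_0t$, define $R$ by $h|x|_R^2=t^2|\eta|^2+|\tilde s|^2$, and substitute $e=-hKv$. For small $c_0$ we have $\kappa|e|^2\le\frac h2|v|_R^2$. With $f=A_Kx-hBKv$, we obtain
$$\Gamma(x,v):=2x^\top P_1f+h|f|_R^2-h|v|_R^2<0\quad\text{for }(x,v)\neq0 .$$
Finally, take $P_2=P_1$ and $P_3=hR$. The left-hand sides of (1) and (2) are then at most $\Gamma(x,v)-h|y-f|_R^2$, with $v=0$ in the case of (1). ∎

We will verify (6) by means of the inequality
$$|\sqrt N\Lambda_N^{-1}\zeta|\le\sqrt N\max\{t/N,(t/N)^\nu\}\,|\Lambda_t^{-1}\zeta| .\tag{7}$$

## 5. Growth of the MSI with the data length

We begin with the energy bound and the exact set. The set $\Sigma_{\rm pt}$ is not described by one quadratic matrix inequality, so we enclose it in a set that is. Let $Z$ stack $X$ and $U$, and put $H_Z=(ZZ^\top/N)^{1/2}$. Maximizing and minimizing each entry of $[A\ \ B]H_Z$ over $\Sigma_{\rm pt}$ takes $2n(n+m)$ second-order cone programs. The result is a box with center $M_0$ and half-diagonal $\rho_0$. Define
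$$\Sigma_{\rm out}=\{(A,B)\mid\|[A\ \ B]H_Z-M_0\|\le\rho_0\}\supseteq\Sigma_{\rm pt}.$$
The conditions of Berberich et al. (2021) apply to this set without change.

**Theorem 8.** Let Assumptions 1 and 2 hold. For every $\bar d>0$,
$$h_{\rm LMI}(\Sigma_{\rm out})\asymp h_{\rm MSI}(\Sigma_{\rm pt})\asymp N^{1+\frac1{2\nu}} .$$
Further, there is $\bar d_0>0$, depending only on the plant and the instants $\tau_k$, such that for $\bar d\le\bar d_0$,
$$h_{\rm LMI}(\Sigma_{\rm en})\asymp h_{\rm MSI}(\Sigma_{\rm en})\asymp N^{1/2}.$$

**Proof.** Appendix B shows that, w.h.p.,
$$\{\|\Delta\|\le c/N\}\subseteq\Sigma_{\rm pt}\subseteq\{\|\Delta\|\le C/N\}.\tag{8}$$
Let $\hat Z=[\hat z_1\ \cdots\ \hat z_N]$. By Lemma 3,
$$\|[A-A_{\rm tr}\ \ B-B_{\rm tr}]H_Z\|=\|\Delta\hat Z\|/\sqrt N$$
lies between $c\|\Delta\|$ and $C\|\Delta\|$. Hence $\|\Delta\|\le C/N$ also on $\Sigma_{\rm out}$. By (7), Proposition 7 applies with $r=1$ and $t=cN^{1+1/(2\nu)}$.

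Conversely, the plants $A'_\theta$ and $A''_\theta$ have $\|\Delta\|\le\kappa\theta\sqrt N$ and $\|\Delta\|\le\kappa\theta^\nu N^{\nu-1/2}$, respectively. By (8), Proposition 6 applies to $\Sigma_{\rm pt}$ with $a=cN^{-1-1/(2\nu)}$. We use part (b) if $\nu=1$ and part (c) otherwise. Since $h_{\rm LMI}(\Sigma_{\rm out})\le h_{\rm MSI}(\Sigma_{\rm pt})$, the first claim follows.

A plant lies in $\Sigma_{\rm en}$ if and only if $\|\hat D-\Delta\hat Z\|\le\bar d\sqrt N$. Since $\hat D\hat D^\top/N\to\bar d^2I/(n+2)$, we have $\|\hat D\|\le\frac34\bar d\sqrt N$ w.h.p. So $\Sigma_{\rm en}$ contains all plants with $\|\Delta\|\le c$, and Proposition 6(b) applies with $a=cN^{-1/2}$.

By Lemma 3, every plant in $\Sigma_{\rm en}$ has $\|\Delta\|\le C$ and $\|\Delta_f\|\le\kappa\bar d$. For small $\bar d$, Proposition 7 applies with $r=1$ and $t=c\sqrt N$. ∎

Theorem 8 explains how the MSI can grow although $\Sigma_{\rm en}$ does not shrink to a point. The integrator states drift during the experiment, and the columns of $A$ that multiply them become known with increasing accuracy.

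For $q=1$, a better multiplier concentrates its weight on the few samples whose disturbance is close to $\pm\bar dw$. The next lemma, proved in Appendix B, provides such weights.

**Lemma 9.** Let Assumptions 1 and 2 hold with $q=1$. There are $c_1>0$ and $\bar g=CN^{-2/(n+1)}$ such that the following holds w.h.p. For every $\mu\in\mathbb R^{n+m}$ with $|\mu|\le c_1$, there are weights $\omega_k\geq0$ with sum one, signs $\sigma_k\in\{\pm1\}$, and $S\in[\frac12,\frac32]$ such that

(i) $\sigma_kw^\top d_k\geq\bar d(1-\bar g)$ whenever $\omega_k>0$;

(ii) $\sum_k\omega_k\sigma_k\hat z_k=\mu/S$;

(iii) $\|\delta\|_\omega^2:=\sum_k\omega_k(\delta\hat z_k)^2\geq\frac16\|\delta\|_N^2$ for all $\delta$.

In the following result, suprema are taken over all valid multipliers, for the given data.

**Theorem 10.** Let Assumptions 1 and 2 hold. There is $\bar d_0>0$, depending only on the plant and the instants $\tau_k$, such that the following holds for $\bar d\le\bar d_0$.

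(a) If $q=1$, then
$$\sup_\Pi h_{\rm LMI}(\Sigma_\Pi)\asymp N^{\frac12+\frac1{n+1}},\qquad\sup_\Pi h_{\rm MSI}(\Sigma_\Pi)\lesssim N^{\frac12+\frac2{n+1}}\log N .$$

(b) If $q=\nu=1$, then $\sup_\Pi h_{\rm MSI}(\Sigma_\Pi)\gtrsim N^{\frac12+\frac2{n+1}}$.

(c) If $q\geq2$, then $\sup_\Pi h_{\rm LMI}(\Sigma_\Pi)\asymp N^{1/2}$ and $\sup_\Pi h_{\rm MSI}(\Sigma_\Pi)\lesssim N^{1/2}\log N$.

All lower bounds are attained with diagonal $Q_d$ and $S_d=0$.

**Proof.** *Upper bounds.* Fix a unit vector $w$ in the left kernel of $A_{\rm tr}$. The density of $w^\top d_k/\bar d$ is proportional to $(1-\xi^2)^{(n-1)/2}$. Thus, for $0<\theta\le1$,
$$c\,\theta^{(n+1)/2}\le\Pr\big(|w^\top d_k|\geq\bar d(1-\theta)\big)\le C\theta^{(n+1)/2}.\tag{9}$$
A union bound gives $g(w)\gtrsim N^{-2/(n+1)}$, and Lemma 3 gives $Y(w)\asymp\sqrt N$. By (3), w.h.p. and simultaneously for all $\Pi$,
$$h_{\rm LMI}(\Sigma_\Pi)\le\frac{4Y}{\bar d\sqrt g}\le CN^{\frac12+\frac1{n+1}},\qquad a_+\geq cN^{-\frac12-\frac2{n+1}} .$$
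If $q\geq2$, then (4) gives $a_+\geq cN^{-1/2}$ for one of two fixed vectors, and (3) gives $h_{\rm LMI}(\Sigma_\Pi)\le4/a_+$. By (8), Proposition 6(a) applies to every $\Sigma_\Pi$ with $r=cN^{-\nu-1/2}$. This proves both bounds on $h_{\rm MSI}$. The lower bound in (c) follows from Theorem 8.

*The multiplier.* Let $q=1$ and take weights from Lemma 9. The multiplier
$$Q_d=-\operatorname{diag}(\omega_k+\bar g/N),\qquad S_d=0,\qquad R_d=(1+\bar g)\bar d^2I$$
is valid. For a plant in $\Sigma_\Pi$, a unit vector $w'$, and $\delta=w'^\top\Delta$, we have
$$\sum_k\omega_k(w'^\top d_k-\delta\hat z_k)^2\le(1+\bar g)\bar d^2.\tag{10}$$
We may assume $\bar g\le\frac14$. Then $\|\delta\|_\omega\le3\bar d$, and (iii) and Lemma 3 give
$$\|\Delta\|\le C,\qquad\|\Delta_f\|\le\kappa\bar d.\tag{11}$$

Now let $\vartheta=|w'-w|\le\frac12$. If $\omega_k>0$, then $e=\sigma_kd_k/\bar d$ satisfies $|e-w|^2\le2\bar g$ by (i). Hence
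$$w'^\top e=w^\top e+(w'-w)^\top w+(w'-w)^\top(e-w)\geq1-\vartheta^2-2\bar g .$$
So $w'^\top d_k$ differs from $\bar d\sigma_k$ by at most $\bar d(\vartheta^2+2\bar g)$. By (10) and the triangle inequality,
$$\sum_k\omega_k(\bar d\sigma_k-\delta\hat z_k)^2\le\bar d^2(1+\vartheta^2+3\bar g)^2.$$
Expanding and using (ii), we obtain
$$\|\delta\|_\omega^2-\frac{2\bar d}S\,\delta\mu\le3\bar d^2(\vartheta^2+3\bar g).\tag{12}$$

*Lower bound in (a).* Choose $\mu=0$. With $w'=w$, inequality (12) gives $|w^\top\Delta|\le C\sqrt{\bar g}$. Put $r=c_2/\sqrt{\bar g}$ and $t=c_2r\sqrt N$, with $c_2$ small. For large $N$ we have $1\le r\le t\le N$. By (7) and (11),
$$|w^\top\Delta\hat z|\le Cc_2\|(x,u)\|_{t,r},\qquad|\Delta\hat z|\le(Cc_2+\kappa\bar d)\,r\,\|(x,u)\|_{t,r}.$$
For small $c_2$ and $\bar d$, Proposition 7 gives $h_{\rm LMI}(\Sigma_\Pi)\geq c_0t\geq cN^{\frac12+\frac1{n+1}}$.

*Part (b): the slow pole.* Here $\zeta=w^\top x$ is scalar. Choose $\mu=(-c_1,0,\dots,0)^\top$ and fix a plant in $\Sigma_\Pi$. By (11), the $\zeta$-column of $TAT^{-1}$ has norm at most $CN^{-1/2}$. For large $N$, we also have $\|A-A_{\rm tr}\|+\|B-B_{\rm tr}\|\le\kappa\bar d$.

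For small $\bar d$, the simple eigenvalue zero therefore perturbs to a real eigenvalue $a$ of $A$. Its modal coordinate is $\xi=\tilde w^\top x=\zeta+\gamma s$, with a row $\gamma$ and $|a|+|\gamma|\le\kappa\bar d$. Take $w'=\tilde w/|\tilde w|$. From
$$\tilde w^\top(A-A_{\rm tr})x=a\zeta+\gamma(aI-A_s)s,$$
the $\zeta$-part and the $s$-part of $|\tilde w|\delta$ are $a\sqrt N$ and $\gamma(aI-A_s)$. Therefore
$$\vartheta\le\kappa|\gamma|\le\kappa|\delta_f|\le\kappa\|\delta\|_\omega .$$
For small $\bar d$, the term $3\bar d^2\vartheta^2$ in (12) is at most $\|\delta\|_\omega^2$. What remains of (12) gives
$$a\le\alpha/4,\qquad\text{where }\alpha:=C\bar g/\sqrt N$$
is the same for all plants in $\Sigma_\Pi$.

*Part (b): stability.* Choose $k_0$ with $w^\top B_{\rm tr}k_0=1$. Apply $u=-\alpha k_0\zeta(t_j)$ with $h=1/(4\alpha)$. Let $|\cdot|_*$ be a quadratic Lyapunov norm for $A_s$. For small $\bar d$, we have $\beta:=\tilde w^\top Bk_0\in[\frac34,\frac54]$ and $|\gamma s|\le\frac15|s|_*$.

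Suppose that $\max\{|\xi|,|s|_*\}\le1$ at time $t_j$. For $0\le\tau\le t_{j+1}-t_j$, put $\psi=\int_0^\tau e^{at}dt$, so that $\alpha\psi\le\frac12$. Then
$$\xi(t_j+\tau)=(e^{a\tau}-\alpha\beta\psi)\,\xi(t_j)+\alpha\beta\psi\,\gamma s(t_j).$$
Since $0<e^{a\tau}=1+a\psi$, the first coefficient lies in $[-\frac58,1-\frac12\alpha\psi]$. Hence
$$|\xi(t_j+\tau)|\le1-\tfrac14\alpha\psi .$$
Next, substitute $\zeta=\xi-\gamma s$ in the equation for $s$. Its state matrix is then within $\kappa\bar d$ of $A_s$, and its forcing is at most $C(N^{-1/2}+\alpha)$. For small $\bar d$, large $N$ and some $\lambda>0$, this gives
$$|s(t_j+\tau)|_*\le\tfrac12(1+e^{-\lambda\tau}).$$
Both bounds are at most $e^{-\lambda'\tau}$ on $[0,h]$, for some $\lambda'>0$. By homogeneity, the loop is exponentially stable for every admissible sampling sequence. Thus $h_{\rm MSI}(\Sigma_\Pi)\geq1/(4\alpha)\geq cN^{\frac12+\frac2{n+1}}$. ∎

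The two exponents for a simple pole reflect the product bound in (3). Balanced weights ($\mu=0$) confine the pole to an interval of width $\sqrt{\bar g/N}$, up to a constant. Tilted weights ($\mu\neq0$) reduce the unstable side to order $\bar g/\sqrt N$, while the stable side grows to order $1/\sqrt N$. The closed loop tolerates the faster stable poles, but the LMIs (1)–(2) with common variables cannot exploit this.

**Remark 11.** For every $n\geq2$, the upper bounds in Theorem 10 are smaller than $N^{1+1/(2\nu)}$ by a power of $N$. No criterion that guarantees stability on a whole set $\Sigma_\Pi$ can close this gap. Theorem 8 closes it by intersecting the pointwise constraints first and enclosing the result afterwards.

For $q=1$ and $\nu\geq2$, we have not determined the exponent of $\sup_\Pi h_{\rm MSI}(\Sigma_\Pi)$, which lies between the two exponents in Theorem 10(a). Also, our results concern optimal values. We do not claim that alternating optimization over $K$ and the LMI variables finds them.

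## 6. Example

The plant used by Berberich et al. (2021) is
$$A_{\rm tr}=\begin{bmatrix}0&1\\0&-0.1\end{bmatrix},\qquad B_{\rm tr}=\begin{bmatrix}0\\0.1\end{bmatrix},$$
so $n=2$ and $q=\nu=1$. Their inputs and disturbances have the distributions of Assumption 2, and we take them to be held between samples. The plant is controllable with real poles. Assumption 2 therefore holds for any continuation of their sampling pattern with gaps $1.5$ and $3$. Table 2 shows the resulting orders for small fixed $\bar d$.

| Method | Guaranteed MSI | Samples needed for MSI $h$ |
|---|---|---|
| LMIs (1)–(2), energy bound | $N^{1/2}$ | $h^2$ |
| LMIs (1)–(2), best multiplier | $N^{5/6}$ | $h^{6/5}$ |
| best criterion, best multiplier (up to a logarithm) | $N^{7/6}$ | $h^{6/7}$ |
| LMIs (1)–(2) on $\Sigma_{\rm out}$ (optimal) | $N^{3/2}$ | $h^{2/3}$ |

*Table 2. Asymptotic orders for the example.*

For this plant, the original guarantee can be improved by a factor of order $N$, and no static gain that stabilizes all consistent plants does better. In the last two rows, the guaranteed sampling interval eventually exceeds the duration of the whole experiment.

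Finally, consider two uncoupled copies of the plant, such as the two axes of a positioning stage, treated as one unknown system. Then $q=2$ and $\nu=1$. The optimal order is still $N^{3/2}$, but no single multiplier yields more than $N^{1/2}\log N$.

## References

- Bai, E.-W., Cho, H., and Tempo, R. (1998). Convergence properties of the membership set. *Automatica*, 34(10).
- Ben-Tal, A., Nemirovski, A., and Roos, C. (2003). Extended matrix cube theorems with applications to μ-theory in control. *Math. Oper. Res.*, 28(3).
- Berberich, J., Scherer, C.W., and Allgöwer, F. (2023). Combining prior knowledge and data for robust controller design. *IEEE Trans. Autom. Control*. arXiv:2009.05253.
- Berberich, J., Wildhagen, S., Hertneck, M., and Allgöwer, F. (2021). Data-driven analysis and control of continuous-time systems under aperiodic sampling. *IFAC Symposium on System Identification*. arXiv:2011.09221.
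- Bisoffi, A., De Persis, C., and Tesi, P. (2021). Trade-offs in learning controllers from noisy data. *Systems & Control Letters*, 154.
- Chan, N.H. and Wei, C.Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. *Ann. Statist.*, 16(1).
- Fridman, E. (2010). A refined input delay approach to sampled-data control. *Automatica*, 46(2).
- Hetel, L. et al. (2017). Recent developments on the stability of systems with aperiodic sampling: an overview. *Automatica*, 76.
- Li, Y., Yu, J., Conger, L., Kargin, T., and Wierman, A. (2024). Learning the uncertainty sets of linear control systems via set membership: a non-asymptotic analysis. *ICML*. arXiv:2309.14648.
- Lin, Z. (1999). *Low Gain Feedback*. Springer.
- Middleton, R.H. and Miller, D.E. (2007). On the achievable delay margin using LTI control for unstable plants. *IEEE Trans. Autom. Control*, 52(7).
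- van Waarde, H.J., Camlibel, M.K., Eising, J., and Trentelman, H.L. (2023). Quadratic matrix inequalities with applications to data-based control. *SIAM J. Control Optim.*, 61(4).
- van Waarde, H.J., Camlibel, M.K., and Mesbahi, M. (2022). From noisy data to feedback controllers: nonconservative design via a matrix S-lemma. *IEEE Trans. Autom. Control*, 67(1).
- Wang, X. et al. (2021). Data-driven control of dynamic event-triggered systems with delays. arXiv:2110.12768.
- Wildhagen, S., Berberich, J., Hertneck, M., and Allgöwer, F. (2021). Data-driven analysis and controller design for discrete-time systems under aperiodic sampling. arXiv:2101.00903.
- Zeng, X., Yu, J., and Ozay, N. (2025). System identification under bounded noise: optimal rates beyond least squares. arXiv:2503.16817.

## Appendix A: Excitation of the scaled regressors

We prove Lemma 3. The vectors $f_k=(s_k,u_k)$ are uniformly bounded, since $A_s$ is Hurwitz.

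*Integrator states.* Write $\dot\zeta=J\zeta+\beta(t)$. The forcing $\beta$ is constant between samples. Its values are independent, bounded and centered, with a common covariance $\Gamma\succ0$. On $[0,\bar\tau]$, the process $\xi_N(t)=\sqrt N\Lambda_N^{-1}\zeta(Nt)$ satisfies
$$\xi_N(t)=\xi_N(0)+\int_0^tJ\xi_N+N\Lambda_N^{-1}M_N(t),\qquad M_N(t)=N^{-1/2}\int_0^{Nt}\beta .$$
Here $\xi_N(0)\to0$ and $N\Lambda_N^{-1}\to E$.

At the points $\tau_k/N$, the covariance of $M_N$ is $\theta_N\Gamma$, where $\theta_N$ is piecewise linear with slopes in $[\underline\tau,\bar\tau]$. Every subsequence has a further subsequence along which $\theta_N$ converges uniformly to a strictly increasing $\theta$. The invariance principle for independent bounded summands then shows that $M_N$ converges weakly to a Brownian motion $M$ with covariance $\Gamma$, run with the clock $\theta$. Hence $\xi_N$ converges weakly to the solution of $\xi=\int J\xi+EM$.

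Almost surely, no nonzero row $\delta$ satisfies $\delta\xi\equiv0$ on $[0,\underline\tau]$. Indeed, the quadratic variation would force $\delta E=0$, and then $\delta J\xi\equiv0$. By induction, $\delta J^jE=0$ for all $j$, so $\delta=0$. Thus $\int_0^{\underline\tau}\xi\xi^\top\succ0$ almost surely.

Since the subsequence was arbitrary, we have $\sup|\xi_N|\le C$ and $\int_0^{\underline\tau}\xi_N\xi_N^\top\succeq cI$ w.h.p. Moreover, the oscillation of $\xi_N$ over intervals of length $O(1/N)$ tends to zero in probability. This proves the bound on $|\hat z_k|$. Comparing the integral with its Riemann sum also gives, w.h.p.,
$$\|\delta\|_N\geq c|\delta_\zeta|-C|\delta_f|\quad\text{for all }\delta.\tag{13}$$

*Stable states and inputs.* By Assumption 2, the conditional covariance of $f_{k+L+1}$ given $(u_j,d_j)_{j\le k}$ is at least $\gamma I$, with $\gamma>0$ independent of $k$ and $\bar d$. The same lower bound holds for the conditional mean of $(f_{k+L+1}-f_k)(f_{k+L+1}-f_k)^\top$. After subtracting their conditional means, these bounded matrices are uncorrelated at lags greater than $L$. Their average is therefore at least $\gamma I/2$ w.h.p.

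Applying the triangle inequality to the sequence $\delta(\hat z_{k+L+1}-\hat z_k)$ gives
$$2\|\delta\|_N\geq\sqrt{\gamma/2}\,|\delta_f|-e_N|\delta_\zeta|,$$
where $e_N\to0$ in probability. Eliminating $|\delta_\zeta|$ with (13) yields $|\delta_f|\le\kappa\|\delta\|_N$ w.h.p., with $\kappa$ depending only on $\gamma$. Then (13) gives $|\delta|\le C\|\delta\|_N$. ∎

## Appendix B: Disturbances close to the noise bound

We use that $d_k$ is independent of $\hat z_k$ and of all earlier variables.

*Proof of (8).* A union bound gives $\max_k|d_k|\le\bar d-c/N$ w.h.p. Together with Lemma 3, this proves the first inclusion.

On the event of Lemma 3, we have $|\hat z_k|\le C_3$ for a constant $C_3$. There is also $c_3>0$ such that every matrix $G$ with $\|G\|=1$ satisfies $|G\hat z_k|\geq c_3$ for at least $c_3N$ indices. Call these indices *eligible* for $G$. Fix a finite $c_3/(4C_3)$-net of the unit sphere of matrices, and let $\rho=C'/N$.

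For a net point $G$, call an eligible index *successful* if $|d_k|>\bar d-c_3\rho/4$ and the angle between $d_k$ and $-G\hat z_k$ is at most $\pi/3$. Given $\hat z_k$ and the past, an eligible index is successful with probability at least $c\rho$. The probability of having at least $c_3N$ eligible indices and no successful one is thus at most $(1-c\rho)^{c_3N}$. For large $C'$, every net point has a successful index w.h.p.

Let $\|G'\|=1$, and let $k$ be successful for a nearest net point. Projecting onto the direction of $d_k$ gives
$$|d_k-\rho G'\hat z_k|\geq|d_k|+\rho(c_3/2-c_3/4)>\bar d .$$
So no plant with $\|\Delta\|=\rho$ is consistent. Since $\Sigma_{\rm pt}$ is convex and contains $\Delta=0$, the second inclusion follows. ∎

*Proof of Lemma 9.* Let $\sigma_k=\operatorname{sign}(w^\top d_k)$ and
$$\mathcal I=\{k\le N\mid|w^\top d_k|\geq\bar d(1-\bar g)\}.$$
Let $\chi_k$ be the indicator of $k\in\mathcal I$, and let $M=\mathbb E|\mathcal I|$. By (9), the constant in $\bar g$ can be chosen to make $M$ as large as we wish.

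Replace $\hat z_k$ by zero when $|\hat z_k|>C_3$, which changes nothing on the event of Lemma 3. Then
$$\frac1M\sum_k\Big(\chi_k-\frac MN\Big),\qquad\frac1M\sum_k\chi_k\sigma_k\hat z_k,\qquad\frac1M\sum_k\Big(\chi_k-\frac MN\Big)\hat z_k\hat z_k^\top$$
are sums of martingale differences. Their second moments are at most $C/M$, with $C$ independent of $M$. Define
$$G_{\mathcal I}=\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\hat z_k\hat z_k^\top,\qquad\mu_{\mathcal I}=\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\sigma_k\hat z_k .$$
For any fixed $c_1>0$ and large $M$, Chebyshev's inequality and Lemma 3 give $G_{\mathcal I}\succeq\hat Z\hat Z^\top/(2N)$ and $|\mu_{\mathcal I}|\le c_1$ w.h.p.

If $c_1$ is small in terms of the constants of Lemma 3, the numbers
$$\tilde\omega_k=1+\sigma_k\hat z_k^\top G_{\mathcal I}^{-1}(\mu-\mu_{\mathcal I}),\qquad k\in\mathcal I,$$
lie in $[\frac12,\frac32]$ whenever $|\mu|\le c_1$. Let $S$ be their mean. Put $\omega_k=\tilde\omega_k/(S|\mathcal I|)$ on $\mathcal I$ and $\omega_k=0$ elsewhere. Properties (i) and (ii) hold by construction, and (iii) follows from $\omega_k\geq1/(3|\mathcal I|)$ on $\mathcal I$. ∎
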